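\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Hs}{H_{\mathsf{s}}}
\newcommand{\Ha}{\bar{H}_{\mathsf{s}}}
\newcommand{\Al}{A_{\mathsf{loss}}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{MR}{Main Result}

\title{A Short Proof of the View-and-Channel Aggregation Gain in Integrated Sensing and Edge AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{integrated sensing and edge AI} (ISEA), a server classifies an object from the features of $K$ sensors, averaged by \emph{over-the-air computation} (AirComp). Chen, Letaief, and Huang found that a surrogate for the sensing uncertainty falls exponentially in $K$, and that fading multiplies the exponent by a loss factor. We give a short proof of this law in their model: a Gaussian mixture with fixed numbers of classes and features, a convergent average of observation matrices, i.i.d.\ Rayleigh fading, and eigen-beamforming. The proof has two steps. First, one scalar inequality bounds the uncertainty from both sides with the same exponent. Second, rotational symmetry shows that the weakest link after eigen-beamforming is stochastically at least as strong as the weakest link to one antenna. This keeps the loss factor away from zero, in probability, for every array size and with no eigenvalue asymptotics. When the limiting class centroids are distinct, the law is obtained for the true uncertainty as well. Its exponent is one eighth of the smallest pairwise discriminant gain, which becomes the average gain under the original assumption of equally separated classes. The scaling laws hold in probability over views and channels.
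\end{abstract}

\section{Introduction}
ISEA uses a wireless network to carry out inference on what its sensors observe. Each sensor extracts features from its own view of an object, and a server classifies the average of these features. With AirComp, the sensors transmit together and the channel forms the average~\cite{ZH}. Adding sensors then has two opposing effects: sensing noise is averaged out, but all transmissions must be aligned to an ever weaker worst link.

Chen, Letaief, and Huang~\cite{CLH} quantified the net effect. Their central result is the law
\begin{equation}\label{eq:law}
\Hs\approx(L-1)\exp(-\kappa\xi\Al K),\qquad K\gg1 .
\end{equation}
Here $\Hs$ is a surrogate for the posterior entropy $H$ of the class, $\kappa$ is its parameter, $L$ is the number of classes, $\xi$ is the limiting average class separation, and $\Al$ is the loss due to the channel. This is Main Result~2 of~\cite{CLH}, and the noiseless case $\Al=1$ is Main Result~1. The derivation first bounds $H$ by two surrogates, the upper one with a positive additive constant. It then equalizes the class separations by a Taylor expansion. The channel is handled by a matrix derivative, the Woodbury identity, and the limit of the largest eigenvalue of a Wishart matrix.

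Shorter tools exist for the entropy part. The closest are the bounds of Kolchinsky and Tracey~\cite{KT}. With three uses of Jensen's inequality, they place $H$ between the surrogates with $\kappa=\frac12$ and $\kappa=\frac18$, whose exponents differ by a factor of four. The true exponent is classical. Exponential decay of posterior entropy, and the use of square roots to prove it, go back to R\'enyi~\cite{Renyi}. The link to error probability is developed in~\cite{HR,KH}. For scalar Gaussian channels, exact asymptotics were derived in~\cite{ABAK} through the mean-square error. The exponent was recently extended to infinite alphabets in~\cite{GST}, by keeping one close pair for the lower bound and integrating over decision regions for the upper bound. These works do not address the AirComp receive \emph{signal-to-noise ratio} (SNR). For a beamformer chosen independently of the channel, the link gains are i.i.d.\ exponential~\cite{Xu}. The beamformer in~\cite{CLH}, however, depends on the channel, and this is where random-matrix theory enters. Two questions result.
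\begin{enumerate}
\item \textbf{(View Aggregation)} \emph{Can one elementary step give matching bounds on the uncertainty in any dimension?}
\item \textbf{(View-and-Channel Aggregation)} \emph{Can the channel loss be controlled without knowing the spectrum of the channel?}
\end{enumerate}

We answer both in the model of~\cite{CLH}. It has equally likely Gaussian classes with a common covariance, a convergent average of observation matrices, i.i.d.\ Rayleigh fading, and eigen-beamforming. The findings are as follows.
\begin{itemize}
\item \textbf{View Aggregation Gain}: The logarithm in the definition of $H$ lies between an indicator and a sum of square roots. Taking expectations gives the exponent of $H$, provided that the limiting centroids are distinct. No Jensen inequality or Taylor expansion is used. The exponent is not new, and the two halves of the step follow ideas of~\cite{Renyi} and of~\cite{HR,GST}, respectively.
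\item \textbf{View-and-Channel Aggregation Gain}: The effective channel is isotropic, as already used in~\cite{CLH}. It is also at least as long as the channel to one antenna. These two facts give an explicit lower bound on the loss factor, in distribution, for all numbers of sensors and antennas. This comparison is the main simplification, and we have not seen it used for this problem. It yields~\eqref{eq:law} in probability whenever $\xi>0$. Under the equal-separation assumption of~\cite{CLH}, the law also holds for $H$ itself with $\kappa=\frac18$.
\end{itemize}
Beyond elementary probability and linear algebra, the proofs of the two Main Results use no outside result. The comparison of AirComp with orthogonal access in~\cite[Sec.~V]{CLH} is a separate question and is not treated here.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:view} and~\ref{sec:channel} treat ideal and faded aggregation. The whole proof consists of the short derivations in those sections and Appendices~\ref{app:ratio}--\ref{app:snr}. Appendix~\ref{app:extra} contains two complements on which the proof does not depend.

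\section{System, Models, and Metrics}\label{sec:model}
Logarithms are natural. For limits in $K$, the symbol $o(1)$ denotes a random variable that tends to zero in probability.

\subsection{Multi-View Sensing Model}
Fix $L\ge2$ centroids $\bmu_1,\dots,\bmu_L\in\mathbb{R}^M$ and a positive definite matrix $\mathbf{C}$. The class $\ell$ is uniformly distributed, and sensor $k$ obtains
\begin{equation*}
\mathbf{f}_k=\mathbf{P}_k\bmu_\ell+\mathbf{w}_k,
\end{equation*}
where the $\mathbf{w}_k$ are i.i.d.\ $\mathcal{N}(\mathbf{0},\mathbf{C})$. The observation matrices $\mathbf{P}_k$ are known to the server. We assume that $\bar{\mathbf{P}}=\frac1K\sum_k\mathbf{P}_k$ converges in probability to a fixed matrix $\mathbf{P}_\infty$. For i.i.d.\ views with finite mean, $\mathbf{P}_\infty=\E[\mathbf{P}_k]$. The class, the collection of views, the channel, and the two kinds of noise are independent.

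\subsection{Multi-Access Model}
The server has $N=N(K)\ge1$ antennas. The channel matrix $\mathbf{H}=[\mathbf{h}_1,\dots,\mathbf{h}_K]$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries and is constant during one upload. Receiver noise is i.i.d.\ $\mathcal{CN}(0,\sigma^2)$. The symbol variance $\nu^2$, the power budget $P_0$, and $\gamma=P_0/\sigma^2$ are fixed positive constants.

The server combines with $\mathbf{b}=\beta\mathbf{v}$, where $\mathbf{v}$ is a unit principal eigenvector of $\mathbf{H}\mathbf{H}^H$, selected as a function of that matrix. Sensor $k$ scales its centered features by $(\mathbf{b}^H\mathbf{h}_k)^{-1}$. The smallest $\beta$ that meets every power budget is given by $\beta^2=\nu^2/(P_0\min_k|\mathbf{v}^H\mathbf{h}_k|^2)$. The server divides by $K$, takes real parts, and restores the means. It obtains
\begin{equation*}
\tilde{\mathbf{f}}=\frac1K\sum_k\mathbf{f}_k+\mathbf{n},\qquad
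\mathbf{n}\sim\mathcal{N}(\mathbf{0},\gamma_{\mathsf{air}}^{-1}\mathbf{I}),\qquad
\gamma_{\mathsf{air}}=\frac{2K^2}{\sigma^2\beta^2}.
\end{equation*}
The channel therefore acts through one number, $\tau$:
\begin{equation}\label{eq:tau}
\tau=\frac{K}{\gamma_{\mathsf{air}}}=\frac{\nu^2}{2\gamma\zeta},\qquad
\zeta=K\min_k|\mathbf{v}^H\mathbf{h}_k|^2 .
\end{equation}
Ideal aggregation corresponds to $\tau=0$.

\subsection{E2E Performance Metrics}
\subsubsection{Sensing Uncertainty}
The \emph{end-to-end} (E2E) metric is $H=\E[-\log\Pr(\ell\,|\,\tilde{\mathbf{f}})]$. The expectation is over the class and the noise, with views and channel held fixed. Thus $H$ is a random variable determined by $\bar{\mathbf{P}}$ and $\tau$.

\subsubsection{Discriminant Gain}
The gain between classes $\ell$ and $j$ is $G_{\ell j}=KD_{\ell j}(\tau)$, where
\begin{equation*}
D_{\ell j}(\tau)=(\bmu_\ell-\bmu_j)^\top\bar{\mathbf{P}}^\top(\mathbf{C}+\tau\mathbf{I})^{-1}\bar{\mathbf{P}}(\bmu_\ell-\bmu_j).
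\end{equation*}
Let $\bar D(\tau)$ and $D_{\min}(\tau)$ be the average and the minimum over $\ell\ne j$, and put $G=KD_{\min}(\tau)$. By continuity,
\begin{equation}\label{eq:xi}
\bar D(0)=\xi+o(1),\qquad D_{\min}(0)=\xi_{\min}+o(1),
\end{equation}
where $\xi$ and $\xi_{\min}$ are the values at $\bar{\mathbf{P}}=\mathbf{P}_\infty$. Note that $\xi>0$ when the points $\mathbf{P}_\infty\bmu_\ell$ are not all equal, and $\xi_{\min}>0$ when they are distinct.

\subsubsection{Surrogates}
For a fixed $\kappa>0$, the pairwise and averaged surrogates of~\cite{CLH} are
\begin{equation*}
\Hs=\frac1L\sum_{\ell}\log\Big[1+\sum_{j\ne\ell}e^{-\kappa G_{\ell j}}\Big],\qquad
\Ha=\log\Big[1+(L-1)e^{-\kappa K\bar D(\tau)}\Big].
\end{equation*}
In~\cite{CLH}, $\kappa$ is $\frac12$ or $\frac1{cM+2}$ with $c>0$. The two surrogates are identified there by assuming that all class separations are nearly equal. We make this precise by calling the classes \emph{balanced} if
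\begin{equation}\label{eq:bal}
D_{\min}(\tau)=(1+o(1))\,\bar D(\tau).
\end{equation}
This assumption is used only where it is stated.

\section{Multi-View Aggregation Gain without Channel Distortion}\label{sec:view}
The first two subsections hold for every $\tau\ge0$, so that they can be reused in Section~\ref{sec:channel}.

\subsection{Aggregated Feature Distribution}
Given the class $\ell$, the feature $\tilde{\mathbf{f}}$ is Gaussian with mean $\bar{\mathbf{P}}\bmu_\ell$ and covariance $(\mathbf{C}+\tau\mathbf{I})/K$. Bayes' rule then has the following standard form.

\begin{Lemma}[Likelihood Ratios]\label{lem:ratio}
There are random variables $\Lambda_{\ell j}$ with $\log\Lambda_{\ell j}\sim\mathcal{N}(-G_{\ell j}/2,\,G_{\ell j})$ such that
\begin{equation}\label{eq:rep}
H=\frac1L\sum_\ell\E\log\Big[1+\sum_{j\ne\ell}\Lambda_{\ell j}\Big].
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:ratio}.
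\end{proof}

\subsection{Matching Bounds on Sensing Uncertainty}
For nonnegative numbers $x_j$ and any index $i$,
\begin{equation}\label{eq:key}
(\log2)\,\mathbf{1}\{x_i\ge1\}\ \le\ \log\Big[1+\sum_jx_j\Big]\ \le\ \sum_j\sqrt{x_j}.
\end{equation}
The left inequality is clear. The right one follows from $\log(1+t^2)=\int_0^t\frac{2u}{1+u^2}\,\mathrm{d}u\le t$ and subadditivity of the square root. Each outer term of~\eqref{eq:key} involves one variable at a time, so only one-dimensional Gaussian expectations remain. Let $Q$ denote the standard Gaussian tail function.

\begin{Proposition}[Sensing Uncertainty]\label{prop:bounds}
For every $K$, $\tau\ge0$, and $\kappa>0$,
\begin{equation*}
\frac1LQ\Big(\frac{\sqrt G}2\Big)\le H\le(L-1)e^{-G/8},\qquad
\frac1Le^{-\kappa G}\le\Hs\le(L-1)e^{-\kappa G}.
\end{equation*}
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

For $x\ge0$, integrating over $[x,x+1]$ gives $Q(x)\ge e^{-(x+1)^2/2}/\sqrt{2\pi}$. Hence, whenever $G\to\infty$ in probability,
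\begin{equation}\label{eq:exp}
H=(L-1)e^{-(1+o(1))G/8},\qquad\Hs=(L-1)e^{-(1+o(1))\kappa G}.
\end{equation}
Also, $\log(1+x)/x\to1$ as $x\to0$. Hence, whenever $K\bar D(\tau)\to\infty$ in probability,
\begin{equation}\label{eq:avg}
\Ha=(1+o(1))(L-1)e^{-\kappa K\bar D(\tau)}.
\end{equation}

\subsection{Aggregation Gain}
Set $\tau=0$ and substitute~\eqref{eq:xi} into~\eqref{eq:exp} and~\eqref{eq:avg}. This proves the following.

\begin{MR}[View Aggregation Gain]\label{mr1}
Consider ideal aggregation, fix $\kappa>0$, and let $K\to\infty$.
\begin{enumerate}
\item If $\xi>0$, then
\begin{equation*}
\boxed{\Ha=(1+o(1))(L-1)e^{-\kappa\bar D(0)K}=(L-1)e^{-(1+o(1))\kappa\xi K}.}
\end{equation*}
\item If $\xi_{\min}>0$, then
\begin{equation*}
\boxed{H=(L-1)e^{-(1+o(1))\xi_{\min}K/8},\qquad\Hs=(L-1)e^{-(1+o(1))\kappa\xi_{\min}K}.}
\end{equation*}
If the classes are also balanced, then $\xi_{\min}=\xi$.
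\end{enumerate}
\end{MR}

\begin{Remark}[Meaning of the Approximation]
\emph{Part 1) makes the sign $\approx$ in~\eqref{eq:law} precise. The ratio of the two sides tends to one when $\bar D(0)$ is used. Replacing $\bar D(0)$ by $\xi$ preserves the exponent, but it preserves the ratio only if $K(\bar D(0)-\xi)=o(1)$. Part 2) shows that balance cannot be dropped for $H$ or $\Hs$: without it, the closest pair of classes sets the rate.}
\end{Remark}

\begin{Remark}[Relation between $H$ and the Surrogate]
\emph{By~\eqref{eq:exp}, as $G\to\infty$ the surrogate $\Hs$ eventually lies below $H$ if $\kappa>\frac18$ and above it if $\kappa<\frac18$. Moreover, $H$ eventually falls below any positive constant. Thus both bounds of~\cite[Prop.~1]{CLH} follow in the regime of the Main Results. Their finite-$K$ form is not needed, but it is recorded in Appendix~\ref{app:extra}.}
\end{Remark}

In~\eqref{eq:exp}, the factor $L-1$ could be absorbed into the error term. The next complement shows that it is nevertheless the right dependence on $L$. For scalar constellations, it agrees with~\cite[Cor.~4]{ABAK}.

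\begin{Proposition}[Exact Prefactor]\label{prop:exact}
For fixed $L$, as $G\to\infty$,
\begin{equation*}
H=(1+o(1))\,\frac1L\sum_\ell\sum_{j\ne\ell}\sqrt{\frac{2\pi}{G_{\ell j}}}\,e^{-G_{\ell j}/8}.
\end{equation*}
In particular, if all $G_{\ell j}$ equal $G$, then $H=(1+o(1))(L-1)\sqrt{2\pi/G}\,e^{-G/8}$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

\section{Multi-View Aggregation Gain with Channel Distortion}\label{sec:channel}
In view of~\eqref{eq:exp} and~\eqref{eq:avg}, it remains to show that fading does not drive the class separations to zero.

\subsection{Distribution of Effective Receive SNR}
With one antenna, $\zeta$ is $K$ times the minimum of $K$ independent unit exponentials, and so is itself a unit exponential. Eigen-beamforming maximizes the total gain, and on a given channel it can weaken the worst link. In distribution, however, it never does.

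\begin{Lemma}[Comparison with One Antenna]\label{lem:snr}
For all $K,N\ge1$ and $x\ge0$,
\begin{equation*}
\Pr(\zeta\ge x)\ge e^{-x}.
\end{equation*}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:snr}.
\end{proof}

\subsection{Aggregation Gain}
\subsubsection{Channel-Induced Loss}
Define the loss factor of~\cite{CLH} and its closest-pair version by
\begin{equation*}
\Al=\frac{\bar D(\tau)}{\bar D(0)},\qquad A_{\min}=\frac{D_{\min}(\tau)}{D_{\min}(0)},
\end{equation*}
with $0/0=1$. Let $\lambda$ be the smallest eigenvalue of $\mathbf{C}$, and put $r=2\gamma\lambda/\nu^2$. By~\eqref{eq:tau}, $\tau/\lambda=1/(r\zeta)$, so
\begin{equation*}
\mathbf{C}\preceq\mathbf{C}+\tau\mathbf{I}\preceq\Big(1+\frac1{r\zeta}\Big)\mathbf{C}.
\end{equation*}
Inversion reverses this order. Each $D_{\ell j}(\tau)$ therefore lies between $\frac{r\zeta}{1+r\zeta}D_{\ell j}(0)$ and $D_{\ell j}(0)$. Averaging and minimizing over pairs gives
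\begin{equation}\label{eq:loss}
\frac{r\zeta}{1+r\zeta}\le\Al\le1,\qquad\frac{r\zeta}{1+r\zeta}\le A_{\min}\le1 .
\end{equation}

\subsubsection{Main Result}
Apply Lemma~\ref{lem:snr} with $x=\frac{a}{r(1-a)}$ to~\eqref{eq:loss}. This gives part 1) below. In particular, $K\Al$ and $KA_{\min}$ tend to infinity in probability.

If $\xi>0$, then by~\eqref{eq:xi}
\begin{equation*}
K\bar D(\tau)=(1+o(1))\,\xi\Al K\to\infty,
\end{equation*}
and~\eqref{eq:avg} gives part 2). If $\xi_{\min}>0$, then likewise
\begin{equation*}
G=(1+o(1))\,\xi_{\min}A_{\min}K\to\infty,
\end{equation*}
and~\eqref{eq:exp} gives part 3). Under~\eqref{eq:bal}, the last two displays agree up to a factor $1+o(1)$. This completes the proof of the following.

\begin{MR}[View-and-Channel Aggregation Gain]\label{mr2}
Consider AirComp with any array sizes $N=N(K)\ge1$, and fix $\kappa>0$.
\begin{enumerate}
\item Both loss factors are at most one. For every $K$ and every $a\in(0,1)$,
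\begin{equation*}
\Pr\big(\Al\ge a\ \text{and}\ A_{\min}\ge a\big)\ge\exp\Big(-\frac{a}{r(1-a)}\Big).
\end{equation*}
\item If $\xi>0$, then as $K\to\infty$,
\begin{equation*}
\boxed{\Ha=(1+o(1))(L-1)e^{-\kappa\bar D(0)\Al K}=(L-1)e^{-(1+o(1))\kappa\xi\Al K}.}
\end{equation*}
\item If $\xi_{\min}>0$, then as $K\to\infty$,
\begin{equation*}
\boxed{H=(L-1)e^{-(1+o(1))\xi_{\min}A_{\min}K/8},\quad\Hs=(L-1)e^{-(1+o(1))\kappa\xi_{\min}A_{\min}K}.}
\end{equation*}
If the classes are also balanced, $\xi_{\min}A_{\min}$ may be replaced by $\xi\Al$.
\end{enumerate}
\end{MR}

\begin{Remark}[Limiting Law of the Loss]
\emph{The limit in~\cite[Lemma~5]{CLH} is not needed above, but it is quickly recovered. Let $\lambda_1$ be the largest eigenvalue of $\mathbf{H}\mathbf{H}^H$, and let $\mathbf{y}\sim\mathcal{CN}(\mathbf{0},\mathbf{I}_K)$ be independent of $\mathbf{H}$. Appendix~\ref{app:snr} shows that $\zeta$ is distributed as $(\lambda_1/\|\mathbf{y}\|^2)\cdot K\min_k|y_k|^2$. The last factor is a unit exponential, and $\|\mathbf{y}\|^2/K\to1$. If $N/K\to\omega\in(0,\infty)$, then $\lambda_1/K\to(1+\sqrt\omega)^2$ in probability~\cite{Edelman}. So $\zeta$ converges in law to an exponential variable with mean $(1+\sqrt\omega)^2$. If $\xi>0$, then $\Al$ also converges in law, by continuity in $(\bar{\mathbf{P}},\zeta)$.}
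\end{Remark}

\begin{Remark}[Averaging over Fading]
\emph{The law describes a typical channel, and it can fail for the average over channels. Let $N=1$ and let the $\mathbf{P}_k$ be orthogonal projections. The event $\zeta\le1/K$ has probability $1-e^{-1/K}$. On this event, $G\le2\gamma\nu^{-2}\|\bmu_1-\bmu_2\|^2$. Proposition~\ref{prop:bounds} then shows that the average of $H$ is at least a positive constant times $1/K$.}
\end{Remark}

\section{Conclusion}
In the Gaussian-mixture model with i.i.d.\ Rayleigh fading, the aggregation law of~\cite{CLH} follows from one scalar inequality and one symmetry. The inequality fixes the exponent of the uncertainty in terms of the closest pair of classes. The symmetry shows that fading costs only a factor that stays away from zero in probability, whatever the array size. Correlated fading lacks this symmetry in general and would require a substitute for Lemma~\ref{lem:snr}.

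\appendix
\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
Put $\boldsymbol{\Sigma}=(\mathbf{C}+\tau\mathbf{I})/K$ and $\mathbf{d}_{\ell j}=\boldsymbol{\Sigma}^{-1/2}\bar{\mathbf{P}}(\bmu_j-\bmu_\ell)$, so that $\|\mathbf{d}_{\ell j}\|^2=G_{\ell j}$. Given the class $\ell$, the vector $\mathbf{z}=\boldsymbol{\Sigma}^{-1/2}(\tilde{\mathbf{f}}-\bar{\mathbf{P}}\bmu_\ell)$ is standard Gaussian. The likelihood ratio of class $j$ to class $\ell$ is
\begin{equation}\label{eq:Lambda}
\Lambda_{\ell j}=\exp\big(\mathbf{d}_{\ell j}^\top\mathbf{z}-G_{\ell j}/2\big).
\end{equation}
Its logarithm has the stated law. By Bayes' rule, $1/\Pr(\ell\,|\,\tilde{\mathbf{f}})=1+\sum_{j\ne\ell}\Lambda_{\ell j}$, which gives~\eqref{eq:rep}.

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}
Lemma~\ref{lem:ratio} gives
\begin{equation*}
\E\sqrt{\Lambda_{\ell j}}=e^{-G_{\ell j}/4+G_{\ell j}/8}\le e^{-G/8},\qquad
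\Pr(\Lambda_{\ell j}\ge1)\ge Q\big(\sqrt{G_{\ell j}}/2\big).
\end{equation*}
Insert~\eqref{eq:key} into~\eqref{eq:rep}. The right side yields the upper bound on $H$. For the lower bound, keep only the two classes of a closest pair and use $2\log2>1$. The bounds on $\Hs$ follow in the same way from $\log(1+x)\le x$ for $x\ge0$ and $\log(1+x)\ge x\log2$ for $0\le x\le1$.

\subsection{Proof of Lemma~\ref{lem:snr}}\label{app:snr}
Let $\mathbf{u}=\mathbf{H}^H\mathbf{v}$ be the effective channel, so that $\zeta=K\min_k|u_k|^2$. Let $\mathbf{g}=\mathbf{H}^H\mathbf{e}_1\sim\mathcal{CN}(\mathbf{0},\mathbf{I}_K)$ be the channel to the first antenna. Since $\mathbf{v}$ maximizes $\|\mathbf{H}^H\mathbf{x}\|$ over unit vectors $\mathbf{x}$, we have $\|\mathbf{u}\|\ge\|\mathbf{g}\|$.

For a fixed unitary matrix $\mathbf{U}$, the substitution $\mathbf{H}\mapsto\mathbf{H}\mathbf{U}$ preserves the law of $\mathbf{H}$. It leaves $\mathbf{H}\mathbf{H}^H$, and hence $\mathbf{v}$, unchanged, and it sends $\mathbf{u}$ to $\mathbf{U}^H\mathbf{u}$. So $\mathbf{u}$ is isotropic, as is $\mathbf{g}$. Let $\mathbf{q}$ be uniform on the unit sphere of $\mathbb{C}^K$ and independent of $\mathbf{H}$. Then $\mathbf{u}$ is distributed as $\|\mathbf{u}\|\mathbf{q}$, and $\mathbf{g}$ as $\|\mathbf{g}\|\mathbf{q}$. Therefore
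\begin{align*}
\Pr(\zeta\ge x)&=\Pr\Big(K\|\mathbf{u}\|^2\min_k|q_k|^2\ge x\Big)
\ge\Pr\Big(K\|\mathbf{g}\|^2\min_k|q_k|^2\ge x\Big)\\
&=\Pr\Big(\min_k|g_k|^2\ge x/K\Big)=\big(e^{-x/K}\big)^K=e^{-x}.
\end{align*}

\subsection{Complements}\label{app:extra}
\subsubsection{Proof of Proposition~\ref{prop:exact}}
Fix $\ell$ and put $\alpha_j=\log(1+\Lambda_{\ell j})$ for $j\ne\ell$. Then
\begin{equation*}
\sum_j\alpha_j\ \ge\ \log\Big[1+\sum_j\Lambda_{\ell j}\Big]\ \ge\ \max_j\alpha_j\ \ge\ \sum_j\alpha_j-\sum_{i<j}\min(\alpha_i,\alpha_j).
\end{equation*}
Since $\log(1+x)\le\min(x,\sqrt x)\le x^{2/3}$, we have $\min(\alpha_i,\alpha_j)\le(\Lambda_{\ell i}\Lambda_{\ell j})^{1/3}$. By~\eqref{eq:Lambda} and the identity $\|\mathbf{d}_{\ell i}+\mathbf{d}_{\ell j}\|^2=2G_{\ell i}+2G_{\ell j}-G_{ij}$,
\begin{equation*}
\E\big[(\Lambda_{\ell i}\Lambda_{\ell j})^{1/3}\big]=e^{-(G_{\ell i}+G_{\ell j}+G_{ij})/18}\le e^{-G/6}.
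\end{equation*}
So $H$ differs from $\frac1L\sum_\ell\sum_{j\ne\ell}\E\log(1+\Lambda_{\ell j})$ by at most $L^2e^{-G/6}$. Next, Lemma~\ref{lem:ratio} gives
\begin{equation*}
\E\log(1+\Lambda_{\ell j})=\frac{e^{-G_{\ell j}/8}}{\sqrt{2\pi G_{\ell j}}}\int_{\mathbb{R}}\log(1+e^u)\,e^{-u/2}\,e^{-u^2/(2G_{\ell j})}\,\mathrm{d}u .
\end{equation*}
As $G_{\ell j}\to\infty$, the integral increases to $2\int_0^\infty t^{-2}\log(1+t^2)\,\mathrm{d}t=2\pi$, where $t=e^{u/2}$ and the last step is an integration by parts. The error $L^2e^{-G/6}$ is negligible beside the closest-pair term, which is of order $G^{-1/2}e^{-G/8}$.

\subsubsection{Finite-$K$ Bounds of~\cite{CLH}}
This argument is the one in~\cite[App.~B]{CLH}, in the present notation. Apply Jensen's inequality for the convex log-sum-exp function to~\eqref{eq:rep}. Since $\E\log\Lambda_{\ell j}=-G_{\ell j}/2$, it gives $H\ge\Hs$ with $\kappa=\frac12$.

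For the upper bound, let $c>0$ and $\Lambda_{\ell\ell}=1$. Multiply the argument of the logarithm in~\eqref{eq:rep} by $W=e^{-\|\mathbf{z}\|^2/(cM)}$, which lowers the expectation by $1/c$. A Gaussian integral gives
\begin{equation*}
\E[\Lambda_{\ell j}W]=\Big(1+\frac2{cM}\Big)^{-M/2}e^{-G_{\ell j}/(cM+2)}.
\end{equation*}
Concavity of the logarithm now yields $H\le\Hs+\frac1c-\frac M2\log(1+\frac2{cM})$ with $\kappa=\frac1{cM+2}$. For $M\ge2$, Bernoulli's inequality bounds the additive term by $\frac1c-\log(1+\frac1c)$, the constant in~\cite[Prop.~1]{CLH}.

\end{document}
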